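\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtcolorbox{tbox}{arc=0pt,boxrule=1pt,colback=white}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Depth}{\mathsf{D}^{\downarrow}}
\newcommand{\T}{\mathsf{T}}

\title{Optimal Tradeoffs for Depth Reduction in Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is one given by the leaves of a decision tree with axis-parallel cuts. Deng, Gavva, Karthik, Patel, and Srinivasan (2023) showed that, for trees with $k$ leaves in the plane, lowering the depth from $k-1$ to $k-2$ can raise the $k$-means and $k$-median cost by an unbounded factor. They asked what can be gained by allowing more leaves.

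We determine the tradeoff in the plane for every number of leaves, up to an absolute constant factor in the depth. With $k+s<2k$ leaves, the loss is still unbounded at depth $k-2-s$, while at depth $k-s+O(\sqrt{s+1})$ there is no loss at all. With $\lambda k$ leaves, for a constant $\lambda\ge1$, the loss drops from unbounded to none at depth $\Theta(k^{1/\lfloor\lambda\rfloor})$. For logarithmic depth, $\Theta(k\log k)$ leaves are necessary and sufficient.

For $k$-center in the plane, Deng et al.\ proved a lower bound of $2-\varepsilon$ on the loss and suggested that it might be optimal. We show that the worst-case loss at depth $h$ is $\Theta(\min\{\sqrt k,k/h\})$ whenever $4\log_2k\le h<k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering summarizes a data set by dividing it into a few groups of similar points. For data in Euclidean space, the quality of the division is usually measured by the $k$-means, $k$-median, or $k$-center objective. A solution that is good for these objectives need not come with a simple reason why a given point belongs to a given group.

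Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR20} therefore proposed \emph{explainable clustering}. Here the clusters are the $k$ leaves of a decision tree, each node of which compares one coordinate with a threshold. The factor lost through this restriction is the \emph{price of explainability}. After a series of works \cite{LM21,MS21,GJPS21,EMN22,CH22,MS23,GPSY23}, its worst-case value is known to be $\Theta(\log k)$ for $k$-median in $\ell_1$ and $\widetilde\Theta(k)$ for $k$-means. For $k$-center in the plane it is $\Theta(\sqrt k)$ \cite{LM21}. Additional leaves, first considered in \cite{FMR20}, can lower the price dramatically: Makarychev and Shan \cite{MS22} achieve $\widetilde O(\delta^{-1}\log^2k)$ for $k$-means with $(1+\delta)k$ leaves.

The explanation of a single point is the list of tests on its path, so one would also like the tree to be shallow \cite{LMO23}. Deng, Gavva, Karthik, Patel, and Srinivasan \cite{DGKPS23} defined the \emph{price of depth reduction} $\Depth(X,h)$, which compares the best $k$-leaf tree of depth $h$ for a point-set $X$ with the best $k$-leaf tree of any depth. Their main theorem is the following.

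\begin{theorem}[Deng et al.\ \cite{DGKPS23}]\label{thm:old}
For $k$-means and $k$-median and every $k\ge3$, the price $\Depth(X,k-2)$ is unbounded over weighted point-sets $X\subset\mathbb R^2$ whose price of explainability is $1$.
\end{theorem}

This result is specific to trees with $k$ leaves. Its instance has at most $2k$ distinct points, so $2k$ leaves already give cost zero at depth $O(\log k)$. In view of \cite{MS22}, one might hope that a few additional leaves always remove the obstacle. This is the subject of Open Problem~2 of \cite{DGKPS23}:

\begin{center}
\emph{How many leaves does it take to make a good explanation shallow?}
\end{center}

We answer this question in the plane. Write $\Depth(X,h,L)$ for the price of depth reduction when the shallow tree may have $L\ge k$ leaves, while the benchmark still has $k$. Our first result says that, up to $2k$ leaves, an additional leaf is worth just one level of depth.

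\begin{theorem}[One Level per Additional Leaf]\label{thm:introfew}
Let $k\ge3$ and $0\le s\le k-2$. The following hold for $k$-means and $k$-median.
\begin{enumerate}
\item $\Depth(X,\,k-2-s,\,k+s)$ is unbounded over weighted point-sets $X\subset\mathbb R^2$ whose price of explainability is $1$.
\item $\Depth(X,\,k-1-s+180\sqrt{s+1},\,k+s)\le1$ for every $X\subset\mathbb R^2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:old} is the case $s=0$ of the first part. At $2k$ leaves the required depth has fallen to $\Theta(\sqrt k)$, and a similar fall occurs at $3k$ leaves, at $4k$ leaves, and so on. Our main theorem describes the whole curve. All logarithms are to base~$2$.

\begin{theorem}[Optimal Tradeoff between Leaves and Depth in the Plane]\label{thm:main}
Let $L\ge k\ge3$. Write $L=(t+1)k-r$ with integers $t\ge1$ and $1\le r\le k$, so that $t=\lfloor L/k\rfloor$, and put
\[
\Phi(k,L):=\begin{cases}t\left(r^{1/t}+k^{1/(t+1)}\right)&\text{if }t\le\log k,\\ \log k&\text{if }t>\log k.\end{cases}
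\]
The following hold for $k$-means and $k$-median.
\begin{enumerate}
\item If $h<\Phi(k,L)/8$, then $\Depth(X,h,L)$ is unbounded over weighted point-sets $X\subset\mathbb R^2$ whose price of explainability is $1$.
\item If $h\ge360\,\Phi(k,L)$, then $\Depth(X,h,L)\le1$ for every $X\subset\mathbb R^2$.
\end{enumerate}
\end{theorem}

For example, the critical depth is $\Theta(k)$ for $1.99k$ leaves, $\Theta(\sqrt k)$ for both $2k$ and $2.99k$ leaves, and $\Theta(k^{1/3})$ for $3k$ leaves. It becomes $O(\log k)$ only at $\Theta(k\log k)$ leaves. One family of point-sets proves all of these lower bounds at once. The upper bounds only subdivide the clusters of a given tree, so they hold for $k$-center as well.

For $k$-center with $k$ leaves, Deng et al.\ gave a planar instance with $\Depth(X,k-2)\ge2-\varepsilon$. Their Open Problem~1 asks whether every planar instance has a shallow tree whose price is at most $2$, or at most some constant. We show that a constant price can be guaranteed only at linear depth.

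\begin{theorem}[Price of Depth Reduction for $k$-center in the Plane; Informal version of Theorem~\ref{thm:center}]\label{thm:introcenter}
For $k$-center and $4\log k\le h\le k-1$, the supremum of $\Depth(X,h)$ over $X\subset\mathbb R^2$ is $\Theta(\min\{\sqrt k,\,k/h\})$.
\end{theorem}

Apart from \cite{DGKPS23}, the closest earlier work is that of Arya \cite{Arya02} on axis-parallel binary space partitions of $n$ axis-parallel segments. He proved lower bounds on size in terms of height, which show that height $O(\log n)$ can force size $\Omega(n\log n)$ and that size $O(n)$ can force height $n^{\Omega(1)}$. The general shape of the combinatorial obstruction is thus due to him. What we add is its realization by clustering costs, the exact location of the transitions at the multiples of $k$, and a matching upper bound for every $L$. A related tension between depth and fragmentation is known for privacy in Vickrey auctions \cite{FJS10,ACC14}.

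Several of our tools also have precedents. Geometrically growing distances with geometrically falling weights are taken from \cite{DGKPS23}. Binomial counting of the kind in Lemma~\ref{lem:count} is classical; see \cite{BS80}. The upper bounds use a standard tree decomposition \cite{GMT88}, an operation resembling the shrinking step of \cite{AMNSW98}, and a charging argument in the spirit of segment trees and the trapezoid method \cite{Pre81}. For $k$-center we borrow two ideas from Laber and Murtinho \cite{LM21}: a sheared lattice that blocks all cuts, and the use of a grid when no harmless cut is available.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:lower} proves the first parts of Theorems~\ref{thm:introfew} and~\ref{thm:main}, and Section~\ref{sec:upper} proves the second parts. Section~\ref{sec:center} treats $k$-center. Section~\ref{sec:discussion} shows that in $\mathbb R^d$ the first transition moves from $2k$ to $dk$ leaves, and lists open problems.

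\section{Preliminaries}\label{sec:pre}

A point-set $X\subset\mathbb R^d$ is finite and has more than $k$ distinct points. Each point $x$ has a positive integer weight $w(x)$, which may be read as a multiplicity. The cost of a cluster $Y\subseteq X$ is $\min_{c\in\mathbb R^d}\sum_{x\in Y}w(x)\|x-c\|_2^q$, where $q=1$ for $k$-median and $q=2$ for $k$-means. The cost of a partition of $X$ is the sum of the costs of its parts. For $k$-center, it is the largest radius of the smallest ball enclosing a part.

A \emph{decision tree} is a binary tree in which each internal node carries a \emph{cut} $x_\rho=\theta$. Points with $x_\rho<\theta$ go to one child and the others go to the other child. The points of $\mathbb R^d$ that reach a node form its \emph{cell}, a half-open box. A cut that misses the interior of its cell can be deleted, and we do so without comment. The cost of a tree is the cost of the partition of $X$ given by its leaves. A cut \emph{splits} a set if it sends points of that set to both children.

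\begin{definition}[Price of explainability \cite{DFMR20}]
Let $\Lambda$ be the least cost of a partition of $X$ into at most $k$ parts, and let $\widetilde\Lambda$ be the least cost of a decision tree with at most $k$ leaves. The price of explainability of $X$ is $\widetilde\Lambda/\Lambda$.
\end{definition}

\begin{definition}[Price of depth reduction with $L$ leaves]
Let $\widehat\Lambda_{h,L}$ be the least cost of a decision tree of depth at most $h$ with at most $L$ leaves. We set $\Depth(X,h,L):=\widehat\Lambda_{h,L}/\widetilde\Lambda$. The quantity studied in \cite{DGKPS23} is $\Depth(X,h):=\Depth(X,h,k)$.
\end{definition}

We write $\binom h{\le j}:=\sum_{i=0}^j\binom hi$ and use the standard estimate $\binom h{\le j}\le(eh/j)^j$ for $1\le j\le h$.

\section{Impossibility of Depth Reduction with Additional Leaves for $k$-means and $k$-median}\label{sec:lower}

In this section we prove the following theorem, and then derive from it the lower bounds stated in the introduction.

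\begin{theorem}\label{thm:lower}
Fix the $k$-means or the $k$-median objective and integers $k\ge3$ and $\alpha\ge1$. There is a set $X\subset\mathbb Z^2$ of $(k-1)^2+1$ weighted points, with coordinates and weights of $O(k\log(\alpha k))$ bits, that has the following properties.
\begin{description}
\item[Correctness:] A decision tree with $k$ leaves outputs an optimal $k$-clustering of $X$.
\item[Price of depth reduction:] Every decision tree of depth at most $h$ and cost at most $\alpha\Lambda$ has at least
\begin{equation}\label{eq:lower}
k+\sum_{j\ge1}\max\left\{0,\;k-\binom h{\le j}\right\}
\end{equation}
leaves.
\end{description}
\end{theorem}

The clusters are segments that wind around the origin, and the weights ensure that a cheap tree never puts two of them in one leaf. Whenever a path in the tree turns away from the origin, the segments further out are broken, and each break costs a leaf. A shallow tree has few paths with few such turns, and this gives \eqref{eq:lower}.

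\subsection{Point-set Construction and Optimal Clustering}

Let $u_1,u_2,u_3,u_4$ be $(1,0),(0,1),(-1,0),(0,-1)$, and continue periodically with $u_{i+4}=u_i$.

\begin{tbox}
\textbf{Weighted point-set $X$.} \underline{Parameter}: $M:=4\alpha k^2$.
\begin{itemize}
\item Let $G_0:=\{(0,0)\}$, and $G_i:=\{iu_i+bu_{i+1}: b\in\mathbb Z,\ |b|<i\}$ for $1\le i\le k-1$. The union $G$ of these sets is the \emph{spiral}.
\item Give the origin weight $M^{qk}$, and give $iu_i+bu_{i+1}$ weight $M^{q(k-|b|)}$.
\item Let $\varphi(0):=0$, and $\varphi(\pm a):=\pm M^a$ for $a\ge1$. Let $C_i$ be obtained from $G_i$ by applying $\varphi$ to both coordinates and keeping the weights. Put $X:=C_0\cup\dots\cup C_{k-1}$.
\end{itemize}
\end{tbox}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.45]
\draw[gray!50,dashed] (-6,0)--(6.5,0) (0,-5)--(0,7);
\draw[red!45,line width=4pt] (5,0)--(5,4) (0,6)--(5,6);
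\draw (-1,2)--(1,2) (-3,-2)--(-3,2) (-3,-4)--(3,-4) (5,-4)--(5,4) (-5,6)--(5,6);
\fill (0,0) circle (4pt); \fill (1,0) circle (4pt);
\foreach \x in {-1,0,1} \fill (\x,2) circle (4pt);
\foreach \y in {-2,...,2} \fill (-3,\y) circle (4pt);
\foreach \x in {-3,...,3} \fill (\x,-4) circle (4pt);
\foreach \y in {-4,...,4} \fill (5,\y) circle (4pt);
\foreach \x in {-5,...,5} \fill (\x,6) circle (4pt);
\node[below left] at (0,0) {$G_0$}; \node[below right] at (1,0) {$G_1$};
\node[right] at (1,2) {$G_2$}; \node[left] at (-3,1) {$G_3$};
\node[left] at (-3,-4) {$G_4$}; \node[right] at (5,-3) {$G_5$};
\node[left] at (-5,6) {$G_6$};
\node[right] at (5,4) {$p_6$}; \node[right] at (5,6) {$p'_6$};
\end{tikzpicture}
\caption{The spiral for $k=7$. Hook $6$, with tips $p_6$ and $p'_6$, is highlighted.}
\label{fig:spiral}
\end{figure}

Since $\varphi$ is increasing, decision trees for $X$ correspond to decision trees for $G$ of the same shape. Every point of $G_i$ has $\ell_\infty$-norm exactly $i$. Hence the cuts $\langle z,u_i\rangle=i-\frac12$, for $i=k-1,\dots,1$, detach the sets $G_i$ one at a time, and $C:=(C_0,\dots,C_{k-1})$ is output by a tree with $k$ leaves.

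Call a partition, or a tree, \emph{pure} if none of its parts meets two different sets $C_i$ (equivalently, two different sets $G_i$).

\begin{lemma}\label{lem:pure}
Every partition of $X$ that is not pure, whatever its number of parts, has cost greater than $\alpha\cdot\cost(C)$. In particular, $C$ is the optimal $k$-clustering.
\end{lemma}
\begin{proof}
For $i\ge1$, use the center $M^iu_i$ for $C_i$. Each of the $2(i-1)$ points with $b\ne0$ contributes $M^{q(k-|b|)}M^{q|b|}=M^{qk}$. Thus $\cost(C)<k^2M^{qk}$.

Suppose a part contains $x\in C_i$ and $y\in C_j$ with $j<i$. Then $\|x-y\|_2\ge M^i-M^{i-1}\ge M^i/2$, and both points have weight at least $M^{q(k-i+1)}$. One of them is at distance at least $M^i/4$ from the center of the part. So the part costs at least $M^{qk}(M/4)^q\ge\alpha k^2M^{qk}$. Finally, $C$ is the only pure partition with at most $k$ parts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

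It remains to show that a pure tree $\T$ for $G$ of depth at most $h$ has as many leaves as \eqref{eq:lower} claims. We may assume that all thresholds lie in $\mathbb Z+\frac12$, and then that every cut meets the interior of its cell.

An \emph{edge} is a pair of points at distance $1$ in the same set $G_i$. It is \emph{broken} if its endpoints reach different leaves, in which case they part at exactly one node. Since $G_i$ is collinear and cells are convex, the number of leaves meeting $G_i$ is one more than the number of its broken edges. By purity,
\begin{equation}\label{eq:broken}
\#\text{leaves}\ \ge\ k+\#\text{broken edges}.
\end{equation}

For $2\le i\le k-1$, define the two \emph{tips}
\[
p_i:=(i-1)u_{i-1}+(i-2)u_i\in G_{i-1},\qquad p'_i:=(i-1)u_{i-1}+iu_i\in G_i .
\]
\emph{Hook $i$} consists of the edges of $G_{i-1}$ between $(i-1)u_{i-1}$ and $p_i$, together with the edges of $G_i$ between $iu_i$ and $p'_i$; see Figure~\ref{fig:spiral}. Hook $1$ has no edges, and its tips are $p_1:=(0,0)$ and $p'_1:=u_1$. Since $u_{i-1}=-u_{i+1}$, hooks $i$ and $i+1$ use opposite halves of $G_i$. So no edge belongs to two hooks.

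By purity, $p_i$ and $p'_i$ part at some internal node, which we call $v_i$.

\begin{lemma}\label{lem:distinct}
The nodes $v_1,\dots,v_{k-1}$ are distinct.
\end{lemma}
\begin{proof}
The cut at $v_i$ is a line $\langle z,u_i\rangle=\theta$ with $\theta>0$ and $\theta\in\{i-\frac32,i-\frac12\}$. This line determines $u_i$, and hence $i$ modulo $4$. It also determines $\theta$, which leaves only two consecutive candidates for $i$.
\end{proof}

Every cut has the origin strictly on one side. Call the child on the other side the \emph{outer} child. Let $\out(v)$ be the number of steps to an outer child on the path from the root to $v$.

\begin{lemma}\label{lem:hook}
Hook $i$ has at least $\out(v_i)$ broken edges.
\end{lemma}
\begin{proof}
The origin reaches $v_1$, so $\out(v_1)=0$. Let $i\ge2$, and rotate the plane so that $u_{i-1}=(1,0)$ and $u_i=(0,1)$. The tips are then $(i-1,i-2)$ and $(i-1,i)$.

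Let $v$ be a proper ancestor of $v_i$ at which the path takes the outer child. Both tips lie in that child and have nonnegative coordinates, so the threshold $\theta$ at $v$ is positive. The sides of the cell of $v$ are at half-integers or at infinity, and the cut meets its interior. Hence both $\theta-\frac12$ and $\theta+\frac12$ lie in the range of the cell in the coordinate being cut.

If the cut is $x=\theta$, then $0<\theta<i-1$. The points $(\theta\pm\frac12,\,i)$ form an edge of the hook, and they lie in the cell of $v$ because $p'_i$ does. If the cut is $y=\theta$, then $0<\theta<i-2$. The points $(i-1,\,\theta\pm\frac12)$ form an edge of the hook, and they lie in the cell of $v$ because $p_i$ does. In both cases the endpoints of an edge of the hook part at $v$. Different nodes $v$ give different edges.
\end{proof}

\begin{lemma}\label{lem:count}
The tree $\T$ breaks at least $\sum_{j\ge1}\max\{0,\,k-\binom h{\le j}\}$ edges.
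\end{lemma}
\begin{proof}
A node is determined by its sequence of inner and outer steps, and internal nodes have depth at most $h-1$. So at most $\sum_{\ell=0}^{h-1}\binom\ell a=\binom h{a+1}$ internal nodes have $\out(v)=a$, and at most $\binom h{\le j}-1$ have $\out(v)<j$. By Lemma~\ref{lem:distinct}, at least $k-\binom h{\le j}$ indices $i$ satisfy $\out(v_i)\ge j$. By Lemma~\ref{lem:hook}, the number of broken edges is at least
\[
\sum_i\out(v_i)=\sum_{j\ge1}|\{i:\out(v_i)\ge j\}|.\qedhere
\]
\end{proof}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:pure}, inequality \eqref{eq:broken}, and Lemma~\ref{lem:count}.

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:introfew} and~\ref{thm:main}}

Take $X$ from Theorem~\ref{thm:lower}, with $\alpha$ arbitrarily large. Consider a tree of depth at most $h$, with at most $L$ leaves and cost at most $\alpha\Lambda$. The term $j=1$ of \eqref{eq:lower} gives $L\ge2k-1-h$. For $L=k+s$ this says $h\ge k-1-s$, which proves the first part of Theorem~\ref{thm:introfew}.

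For Theorem~\ref{thm:main} we must show that $h\ge\Phi(k,L)/8$. A pure tree has at least $k$ leaves, so $h\ge\log k$. This settles the case $t>\log k$. Now let $t\le\log k\le h$. The first $j$ terms of the sum in \eqref{eq:lower} give $j\binom h{\le j}\ge(j+1)k-L$. Since $e\,j^{1/j}<4$, it follows that
\[
h\ \ge\ \frac j4\,\bigl((j+1)k-L\bigr)^{1/j}\qquad\text{for }t\le j\le h.
\]
Taking $j=t$ gives $h\ge\frac t4r^{1/t}$. If $h\ge t+1$, taking $j=t+1$ gives $h\ge\frac t4k^{1/(t+1)}$. Otherwise $h=t=\log k$, and the same inequality holds because $k^{1/(t+1)}\le2$. Averaging the two inequalities gives $h\ge\Phi(k,L)/8$. \qed

\section{Lossless Depth Reduction in the Plane}\label{sec:upper}

In this section we show that the spiral is a worst case. Given a planar tree $\T$, we work inside a bounded half-open box that contains $X$ and meets every leaf, and we identify each node with the part of its cell in this box. A tree \emph{refines} $\T$ if each of its leaves is contained in a leaf of $\T$. Refining never increases any of the three costs.

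\begin{theorem}\label{thm:upper}
Let $\T$ be a decision tree in the plane with $k$ leaves, and let $t\ge1$ be an integer.
\begin{description}
\item[Multiples of $k$:] $\T$ has a refinement with at most $tk$ leaves and depth at most $90\,t\,k^{1/t}$.
\item[Intermediate budgets:] For every integer $1\le r\le k$, $\T$ has a refinement with at most $(t+1)k-r$ leaves and depth at most
\[
90(t+1)(k-r+1)^{1/(t+1)}+90\,t\,(2r)^{1/t}.
\]
For $t=1$, the second summand can be replaced by $r-1$.
\end{description}
\end{theorem}

We proceed in rounds, each of which replaces long paths by a constant number of cuts. A naive count allows the number of leaves to double in every round. We show that a round adds fewer than $k$ leaves, by charging every new leaf to corners of the \emph{original} leaves.

\subsection{Rings, Jumps, and Shortcuts}

Consider the path from a node $u$ down to a descendant $w$. Each \emph{step} of the path moves to one child and \emph{discards} the leaves below the other child. We call the path together with its discarded leaves the \emph{ring} $(u,w)$. These leaves tile $u\setminus w$. The \emph{nodes of the ring} are the nodes of the path other than $w$.

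\begin{lemma}\label{lem:decomp}
Let a decision tree have $n>m\ge1$ leaves, where $m$ is real. Call a node heavy if it has more than $m$ leaves below it. The heavy nodes can be partitioned into at most $3n/m$ single nodes, called kept nodes, and the node sets of at most $3n/m$ rings, each of which has at most $m$ leaves.
\end{lemma}
\begin{proof}
Keep every heavy node that has zero or two heavy children. There are at most $n/m$ of the first kind, because their leaf sets are disjoint, and there are fewer of the second kind. The other heavy nodes form downward chains. Walk down each chain and count the discarded leaves. Whenever the current node would take the count above $m$, keep it and reset the count to zero. This keeps at most $n/m$ further nodes. Each maximal run of heavy nodes that are not kept is the node set of a ring $(u,w)$ with at most $m$ leaves. Here $w$ is kept, and different runs have different nodes $w$.
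\end{proof}

A step has \emph{type} left, right, top, or bottom, according to the side on which the discarded child lies. A leaf of the ring inherits the type of the step that discards it. For instance, a top leaf lies entirely above $w$.

The \emph{vertical jump} from $u$ to $w$ first cuts $u$ along the lines through the left and right sides of $w$. It then cuts the middle strip along the top and bottom sides of $w$. Lines on the boundary of $u$ are skipped. With at most four cuts, this divides $u$ into $w$ and at most four \emph{side boxes}. The \emph{horizontal jump} is the same with the axes exchanged. We will use the following observation.
\begin{quote}
$(\ast)$ A vertical jump splits no left or right leaf of the ring. The number of pieces of a top or bottom leaf is one plus the number of the two vertical lines that cross its interior. The symmetric statement holds for a horizontal jump.
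\end{quote}

Suppose that $\sigma$ steps of a ring are \emph{marked}. A \emph{shortcut} follows the ring, performs the cuts of the marked steps unchanged, and replaces each maximal run of unmarked steps by a jump. It uses at most $5\sigma+4$ cuts. A leaf discarded by a marked step is not split. Any other leaf of the ring can be split only by the jump of its own run.

\subsection{Proof of Theorem~\ref{thm:upper}}

For a box $Q$, let $\T|_Q$ be the restriction of $\T$ to $Q$. Its leaves are the nonempty sets $P\cap Q$, where $P$ is a leaf of $\T$. Let $n(Q)$ be their number. Let $\kappa(Q)$ be the number of pairs $(P,z)$ such that $P$ is a leaf of $\T$ and $z$ is a corner of $P$ in the interior of $Q$. Fix one leaf $P^*$ of $\T$, which we will avoid splitting.

\begin{lemma}\label{lem:round}
Let $n(Q)>m\ge1$. There is a decision tree with at most $90\,n(Q)/m$ cuts that partitions $Q$ into boxes $Q_1,Q_2,\dots$ such that $n(Q_i)\le m$ for all $i$, and
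\[
\sum_in(Q_i)\ \le\ n(Q)+\kappa(Q)/4 .
\]
If $P^*\subseteq Q$, then $P^*$ is contained in one of the boxes $Q_i$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:decomp} to $\T|_Q$. In each ring, mark the first step of each of the four types and the step that discards $P^*$, where these exist. Perform the cuts of the kept nodes, replace each ring by a shortcut, and stop at those children of kept nodes that are not heavy. For each jump, choose the orientation that creates fewer pieces. This uses at most $(3n(Q)/m)(1+29)$ cuts and does not split $P^*$. Each resulting box is either a node that is not heavy or is covered by the leaves of one ring. So it meets at most $m$ leaves.

It remains to count the additional pieces. Consider a run of unmarked steps from $u'$ to $w'$, and a top leaf $F$ of this run whose interior is crossed by the line through the left side of $w'$. We claim that both left corners of $F$ are in the interior of $Q$.
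\begin{itemize}
\item The line meets the interior of $u'$, so the run contains a left step. This step is unmarked, so some left step precedes the run. Hence the left side of $u'$, and therefore that of $F$, is strictly to the right of the left side of $Q$.
\item The run contains an unmarked top step, namely the one that discards $F$. In the same way, the top side of $F$ is strictly below the top side of $Q$.
\item $F$ lies above $w'$, so its bottom side is strictly above the bottom side of $Q$. Also, $F$ has positive width, so its left side is strictly to the left of the right side of $Q$.
\end{itemize}
This proves the claim. By symmetry, a crossing by the right line puts both right corners of $F$ in the interior of $Q$. The same holds for bottom leaves, and for left and right leaves with the horizontal lines.

Let $c(F)$ be the number of corners of $F$ in the interior of $Q$. By $(\ast)$, each leaf $F$ of the run is split by at most one of the two jumps. By the claim, that jump creates at most $c(F)/2$ additional pieces of $F$. So the better jump creates at most $\frac14\sum_Fc(F)$ additional pieces, where the sum is over the leaves of the run. Each leaf belongs to at most one run, and a corner of $F=P\cap Q$ in the interior of $Q$ is a corner of $P$. Summing over the runs gives at most $\kappa(Q)/4$.
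\end{proof}

\begin{lemma}\label{lem:rounds}
For every integer $t\ge1$, the tree $\T$ has a refinement with at most $t(k-1)+1$ leaves and depth at most $90\,t\,k^{1/t}$ in which $P^*$ is a leaf.
\end{lemma}
\begin{proof}
Let $\beta:=k^{1/t}$, and start with the bounding box. In round $j=1,\dots,t-1$, apply Lemma~\ref{lem:round} with $m=\beta^{t-j}$ to every current box $Q$ with $n(Q)>m$. Every box has $n(Q)\le\beta^{t-j+1}$ before the round, so the round adds at most $90\beta$ to the depth. After these rounds, attach $\T|_Q$ to each box $Q$. This adds less than $\beta$ to the depth and yields a refinement with $\sum_Qn(Q)$ leaves, one of which is $P^*$.

There are $4k$ pairs $(P,z)$. In a given round each pair is counted by at most one box, and the four pairs at the corners of the bounding box are never counted. So $\sum_Qn(Q)$, which starts at $k$, grows by at most $k-1$ per round.
\end{proof}

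Lemma~\ref{lem:rounds} gives the first part of Theorem~\ref{thm:upper}. For the second part, let $v$ be a lowest node of $\T$ with at least $r$ leaves below it, and let $n_v$ be their number. Either $v$ is a leaf, or both of its children have at most $r-1$ leaves. So $r\le n_v\le2r$, and the subtree $\T_v$ rooted at $v$ has depth at most $r-1$.

Collapse $\T_v$ to a single leaf $P^*$, and apply Lemma~\ref{lem:rounds} with $t+1$ in place of $t$. The result has at most $(t+1)(k-n_v)$ leaves besides $P^*$, and depth at most $90(t+1)(k-r+1)^{1/(t+1)}$. At $P^*$, attach a refinement of $\T_v$ with at most $tn_v$ leaves and depth at most $90t(2r)^{1/t}$. If $t=1$, attach $\T_v$ itself. The total number of leaves is at most $(t+1)k-n_v\le(t+1)k-r$. \qed

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:introfew} and~\ref{thm:main}}

Apply Theorem~\ref{thm:upper} to a best tree for $X$ with $k$ leaves. The choice $t=1$ and $r=k-s$ gives the second part of Theorem~\ref{thm:introfew}. In Theorem~\ref{thm:main}, if $t\le\log k$, the bound for intermediate budgets is at most $180\,\Phi(k,L)$. If $t>\log k$, use only $\lceil\log k\rceil\,k\le L$ leaves. The depth is then at most $180\lceil\log k\rceil\le360\log k$. \qed

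\section{Tight Bounds on the Price of Depth Reduction in the Plane for $k$-center}\label{sec:center}

In this section the objective is $k$-center, the points are unweighted, and no additional leaves are allowed.

\begin{theorem}\label{thm:center}
Let $k\ge3$ and $1\le h\le k-1$, and put $\mu:=\min\{\sqrt k,\,k/h\}$.
\begin{description}
\item[Lower bound:] There is a set $X\subset\mathbb Z^2$ of at most $2k$ points whose price of explainability is $1$ and for which $\Depth(X,h)\ge\mu/50$.
\item[Upper bound:] If $h\ge4\log k$, then $\Depth(X,h)=O(\mu)$ for every $X\subset\mathbb R^2$.
\end{description}
\end{theorem}

\subsection{Point-set Construction}

We always have $\Depth(X,h)\ge1$, so for $\mu<32$ any $k+1$ integer points on the $x$-axis prove the lower bound. Assume from now on that $\mu\ge32$.

The point-set has two arms, each made of $n$ layers of width $R$. The clusters in the arms are pairs of neighboring points, and different clusters are about $R$ apart or more. Clusters of one kind block all cuts except those between layers. Clusters of a second kind block the cuts between the layers of the other arm, so the two arms have to be taken apart in step.

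\begin{tbox}
\textbf{Point-set $X$ for $k$-center.} \underline{Parameters}: $R:=\lfloor\mu/8\rfloor\ge4$ and $n:=h+R+1$.

Let $s_0:=R$, and $s_j:=j\bmod R$ for $j\ge1$. For $0\le j<n$, the layer $A_j$ consists of the following clusters.
\begin{itemize}
\item For $1\le i\le R-1$, the \emph{domino} $\{(jR+i-1,\,-z),\ (jR+i,\,-z-1)\}$, where $z=z_{j,i}:=(i-1)R+s_j$.
\item If $j\ge2$, the \emph{lock} $\{(jR,\,(j-1)R-1),\ (jR,\,(j-1)R)\}$.
\end{itemize}
The layer $B_j$ is the mirror image of $A_j$ in the line $x=y$. The set $X$ consists of all the layers, together with singleton clusters $(-2R^2,0),(-4R^2,0),\dots$ that bring the number of clusters to exactly $k$.
\end{tbox}

The layers contain fewer than $2nR\le4hR+2R^2\le k/2+k/32$ clusters, so the construction is well defined. Let $C$ be the resulting $k$-clustering. Its cost is $1/\sqrt2$.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:center}}

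\begin{lemma}\label{lem:sep}
Every partition of $X$ into at most $k$ parts, other than $C$, has cost at least $(R-2)/2$. Moreover, $C$ is output by a decision tree with $k$ leaves.
\end{lemma}
\begin{proof}
For the first statement, it suffices to show that points of different clusters are at distance at least $R-2$. This is clear for the singletons. Points of the layers $A_j$ satisfy $x-y\ge R$, and points of the layers $B_j$ satisfy $x-y\le-R$. By symmetry, it remains to compare clusters within the layers $A_j$.

Two locks differ by at least $R$ in $x$. Locks have $y\ge R-1$, while dominoes have $y\le0$. Consider two dominoes $(j,i)\ne(j',i')$. If $j\ne j'$ and $|i-i'|\le1$, their points differ by at least $R-2$ in $x$. In all other cases $|z_{j,i}-z_{j',i'}|\ge R$, so their points differ by at least $R-1$ in $y$.

For the second statement, first remove the singletons by vertical cuts. For $j=n-1,\dots,1$, detach $A_j$ by the cut $x=jR-\frac12$, and then $B_j$ by the cut $y=jR-\frac12$. Separate $A_0$ from $B_0$ by $y=-\frac12$. The clusters within a layer $A_j$ have disjoint $y$-ranges, so horizontal cuts separate them. Likewise, vertical cuts separate the clusters of $B_j$.
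\end{proof}

\begin{lemma}\label{lem:centerdepth}
Every decision tree that outputs $C$ has depth at least $n-R=h+1$.
\end{lemma}
\begin{proof}
Ignore the singletons, and assume that all thresholds lie in $\mathbb Z+\frac12$. No cut of the tree splits a cluster. Let $X_{a,b}$ be the union of $A_0,\dots,A_{a-1}$ and $B_0,\dots,B_{b-1}$. Suppose that the points reaching some node are exactly $X_{a,b}$, where $|a-b|\le1$ and $\min\{a,b\}>R$. This node is internal. We claim that the points reaching one of its children form a set $X_{a',b'}$ with $|a'-b'|\le1$ and $\min\{a',b'\}\ge\min\{a,b\}-1$.

This is clear if all the points go to one child. Otherwise, by symmetry, let the cut be $x=\theta$. The $x$-coordinates in $X_{a,b}$ range from $-R(R-1)-1$ to $aR-1$, and $\theta$ lies in this range.
\begin{itemize}
\item The layers $B_0,\dots,B_R$ are present, and their values $z_{j,i}$ cover $0,\dots,R(R-1)$. So their dominoes exclude all $\theta<0$.
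\item The dominoes of $A_0,\dots,A_{a-1}$ exclude all $\theta>0$ except $\theta=jR-\frac12$ with $1\le j\le a-1$.
\item For $1\le j\le b-2$, the lock of $B_{j+1}$ is present and excludes $\theta=jR-\frac12$.
\end{itemize}
Hence $\theta=jR-\frac12$ with $b-1\le j\le a-1\le b$. All points of $B_0,\dots,B_{b-1}$ have $x\le(b-2)R$, so the left child receives exactly $X_{j,b}$. This proves the claim. Starting from $X_{n,n}$ at the root, we can apply the claim at least $n-R$ times.
\end{proof}

Since $(R-2)/2\ge1$, Lemma~\ref{lem:sep} shows that $C$ is optimal and that the price of explainability is $1$. Together the two lemmas give $\Depth(X,h)\ge(R-2)/\sqrt2$. Finally, $R-2\ge\mu/8-3\ge\mu/32$, so $\Depth(X,h)\ge\mu/50$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:center}}

The \emph{extent} of a set is its $\ell_\infty$-diameter. Leaves that contain no point of $X$ can be deleted without increasing the depth, so we count only nonempty leaves. Our first lemma is a balanced version of the algorithm of Laber and Murtinho \cite{LM21}.

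\begin{lemma}\label{lem:grid}
Suppose that a finite planar set is partitioned into $n$ clusters of extent at most $1$. Then there is a decision tree with at most $n$ leaves and depth at most $4\log n$ in which the points of each leaf have extent at most $3\sqrt n$.
\end{lemma}
\begin{proof}
We use induction on $n$; the case $n=1$ is trivial. Consider the union of the closed intervals spanned by the clusters on the $x$-axis. Each of its components has length at most $n$. Choose a component with at most $n/2$ clusters on either side, and isolate it by at most two cuts that split no cluster. Repeat this on the $y$-axis for the clusters of that component.

We obtain at most four outer groups of at most $n/2$ clusters each, and we recurse on them. We also obtain a central group of $n'$ clusters inside an $n\times n$ square. If $n'\le n/2$, we recurse on it too. Otherwise we divide the square into a $g\times g$ grid, where $g:=\lfloor\sqrt{n'}\rfloor\ge\sqrt{n/8}$. The grid has at most $n'$ cells, each of side at most $3\sqrt n$. It needs depth $2\lceil\log g\rceil$, which is at most $4\log(n/2)$ because $n\ge\max\{2,g^2\}$. In all cases the total depth is at most $4+4\log(n/2)=4\log n$.
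\end{proof}

The second lemma uses the shortcuts of Section~\ref{sec:upper}. A jump can only split clusters near the corners of its target. If there are few such clusters, we avoid splitting them. If there are many, we pay for the splits by merging them.

\begin{lemma}\label{lem:merge}
Let $\T$ be a planar decision tree with at most $k$ leaves whose clusters have extent at most $1$, and let $m\ge1$ be an integer. Then there is a decision tree with at most $k$ leaves and depth at most $252k/m+m$ whose clusters have extent at most $25m$.
\end{lemma}
\begin{proof}
If $\T$ has at most $m$ leaves, take $\T$ itself. Otherwise apply Lemma~\ref{lem:decomp}. We build a preliminary tree, and a partition of $X$ into at most $k$ \emph{groups}, with the following properties. No group is split, each leaf holds at most $m$ groups, and the extents of the groups in a leaf sum to at most $25m$.

Initially the groups are the clusters of $\T$. We perform the cuts of the kept nodes, stopping at their children that are not heavy. We replace each ring $(u,w)$, where $w=[a,b)\times[c,d)$, as follows.

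The thresholds of vertical cuts that split a cluster of the ring form a set of measure at most $m$. So each of $[a-m-1,a]$ and $[b,b+m+1]$ contains a threshold that splits none of these clusters. Make these two cuts, and the two analogous horizontal cuts. The clusters that are cut away remain whole, and they lie in at most four leaves of the preliminary tree.

Among the remaining clusters of the ring, let $Z$ be the set of those that have a point $(x,y)$ with $x\notin[a,b)$ and $y\notin[c,d)$. Each cluster in $Z$ lies within $\ell_\infty$-distance $m+2$ of a corner of $w$. By $(\ast)$, a cluster that is split by a jump to a node $w'$ of the path has a point outside both the $x$-range and the $y$-range of $w'$. Since $w'\supseteq w$, any remaining cluster that is split belongs to $Z$. There are two cases.
\begin{itemize}
\item If $|Z|\le15$, mark the steps that discard the clusters of $Z$, and use a shortcut. It has at most $79$ cuts and splits no cluster.
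\item If $|Z|\ge16$, use a single jump to $w$. Assign each cluster of $Z$ to a corner of $w$ within distance $m+2$. Regroup the points of these clusters according to their assigned corner and the side box that contains them. This replaces at least $16$ groups by at most $16$ groups, each of extent at most $2m+4\le6m$. Each side box holds at most four of the new groups.
\end{itemize}
In both cases the ring still has at most $m$ groups, the total number of groups does not grow, and the required properties hold. The preliminary tree has at most $(3k/m)(1+4+79)=252k/m$ cuts.

Within each of its leaves, keep cutting as long as some cut splits no group and has groups on both sides. This adds less than $m$ to the depth and gives at most $k$ nonempty leaves overall. In each final leaf, the intervals spanned by the groups have a connected union on each axis. So its points have extent at most $25m$.
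\end{proof}

Now let $\T$ be a best tree for $X$ with at most $k$ leaves, and scale $X$ so that the cost of $\T$ is $\frac12$. Its clusters then have extent at most $1$. If $4\log k\le h<32\sqrt k$, then $\sqrt k\le32\mu$, and Lemma~\ref{lem:grid} gives $\Depth(X,h)=O(\sqrt k)=O(\mu)$. If $h\ge32\sqrt k$, apply Lemma~\ref{lem:merge} with $m:=\lceil504k/h\rceil\le505k/h\le h/2$. The depth is at most $h$, and $\Depth(X,h)=O(m)=O(k/h)=O(\mu)$. \qed

\section{Discussion and Open Problems}\label{sec:discussion}

In the plane, the objectives behave in two different ways. For $k$-means and $k$-median, accepting a larger cost does not help in the worst case, and smaller depth must be paid for with leaves. For $k$-center, it can be paid for with cost, at a rate inversely proportional to the depth.

\subsection{Other Metric Spaces and Higher Dimensions}

All norms on $\mathbb R^2$ are equivalent, and refinement never increases the cost in any of them. So Theorems~\ref{thm:introfew}, \ref{thm:main}, and~\ref{thm:introcenter} hold in every $\ell_p$-metric, and in particular for $k$-median in $\ell_1$.

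In higher dimensions, our arguments locate the first transition. For fixed $d$ and $\delta>0$, linear depth is unavoidable with $(d-\delta)k$ leaves, whereas depth $O(\sqrt k)$ suffices with $dk$ leaves.

\begin{theorem}\label{thm:highd}
Let $d\ge2$ and $k\ge3$, and consider $k$-means or $k$-median. If $L<dk-\binom d2(h+2)$, then $\Depth(X,h,L)$ is unbounded over weighted point-sets $X\subset\mathbb R^d$. On the other hand, every decision tree in $\mathbb R^d$ with $k$ leaves has a refinement with at most $dk$ leaves and depth $O(\sqrt{dk})$.
\end{theorem}
\begin{proof}
Let $u_1,u_2,\dots$ run cyclically through $e_1,\dots,e_d,-e_1,\dots,-e_d$. Let $G_0:=\{0\}$, and for $1\le i<k$ let $G_i$ consist of the integer points $iu_i+be_\rho$ with $e_\rho\perp u_i$ and $|b|<i$. Define the weights and $\varphi$ as before, with $M:=4\alpha dk^2$. The sets $G_i$ can again be detached one at a time. We now have $\cost(C)<dk^2M^{qk}$, and the rest of the proof of Lemma~\ref{lem:pure} is unchanged. So it suffices to consider pure trees. The edges of $G_i$ form a tree whose intersection with any box is connected, so \eqref{eq:broken} also holds.

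Every edge lies in exactly one of the $\binom d2$ coordinate planes. Fix such a plane, and let $i_1<\dots<i_\ell$ be the indices $i$ for which $u_i$ lies in it. Then $\ell\ge2\lfloor(k-1)/d\rfloor\ge2k/d-2$. The points in this plane whose coordinates lie in $\{0,\pm i_1,\dots,\pm i_\ell\}$ form a planar spiral with $\ell+1$ clusters, up to an increasing change of coordinates. By Lemma~\ref{lem:count}, at least $\ell-h$ edges of this spiral are broken. Each of them contains its own broken edge of the original point-set. Hence a pure tree of depth at most $h$ has at least $k+\binom d2(2k/d-2-h)=dk-\binom d2(h+2)$ leaves.

For the refinement, put $m:=\sqrt{dk}$. If $k\le m$, take the tree itself. Otherwise apply Lemma~\ref{lem:decomp}, and replace each ring $(u,w)$ by at most $2d$ cuts along the faces of $w$, taken one axis at a time. A leaf discarded along the axis that is treated $\rho$-th meets at most $2\rho-1$ side boxes. Averaged over one order of the axes and its reverse, this bound is $d$. So for each ring, one of the two orders multiplies the number of its leaves by at most $d$. Finish each resulting box with the restriction of the original tree. The depth is at most $3(2d+1)k/m+m=O(\sqrt{dk})$.
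\end{proof}

\subsection{The Role of the Weights}

Like the construction in \cite{DGKPS23}, the point-set of Section~\ref{sec:lower} has exponentially large weights. For fixed $k$, the price can be unbounded only if the total weight $W$ is unbounded. Indeed, let $\rho$ be the optimal $k$-center radius of a planar set $X$. Every $k$-clustering has $k$-median cost at least $\rho$ and $k$-means cost at least $\rho^2$. Lemma~\ref{lem:grid} gives a tree with at most $k$ leaves and depth at most $4\log k$ whose clusters have radius $O(\sqrt k\,\rho)$. Hence $\Depth(X,4\log k)$ is $O(W\sqrt k)$ for $k$-median and $O(Wk)$ for $k$-means.

\subsection{Open Problems}

\paragraph{Open Problem 1.} For $d\ge3$, Theorem~\ref{thm:highd} finds only the first transition. What is the analogue of $\Phi(k,L)$ in $\mathbb R^d$? In particular, how many leaves are needed for depth $O(\log k)$ when $d$ is fixed?

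\paragraph{Open Problem 2.} For $k$-means and $k$-median on $n$ unweighted points in the plane, what is the worst-case value of $\Depth(X,h,L)$ as a function of $n$, $k$, $h$, and $L$?

\end{document}
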